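\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools, amssymb, amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\mF}{\mathcal F}
\newcommand{\mH}{\mathcal H}
\newcommand{\mO}{\mathcal O}
\newcommand{\mX}{\mathcal X}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf An Elementary Proof of Double Robustness and Risk Bounds for Robust Direct Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Estimates of how a treatment effect varies with covariates usually rest on auxiliary models that may be wrong. Meng and Qiao showed that their robust direct learning (RD-Learning) estimator tolerates a wrong model for either the main effect or the propensity score, and they bounded its prediction error over linear and kernel function spaces. We derive these results from one short argument, for any number of treatment arms. Expanding a square shows that the two auxiliary errors bias the risk only through their product. Writing the loss as a quadratic form reduces the sampling error, in both function spaces, to that of one sample second-moment matrix per arm. The only concentration tool is Hoeffding's inequality, whose proof is included. The resulting bounds hold in finite samples and are sharper than the original ones.
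\end{abstract}

\section{Introduction}

A treatment that helps one patient may do little for another, and the same is true of public policies and product changes. The Conditional Average Treatment Effect (CATE) describes this variation as a function of pre-treatment covariates.

Methods for estimating it differ in what else they must model. Q-Learning fits the mean outcome in each arm \citep{qian}. Modified covariate methods, also called D-Learning, fit the effect itself and need the propensity score instead \citep{tian, chen, qi}. \citet{mq20, mq22} proposed RD-Learning, which applies D-Learning to the outcome minus an estimated main effect. Theorems 1 and 2 of \citet{mq20} say that its population target is the true effect when either the propensity score or the main effect is correct. Their main results, Theorems 3 and 4, make this double robustness quantitative, with almost sure bounds on the prediction error over an $L_1$ ball and over a ball in a Reproducing Kernel Hilbert Space (RKHS).

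Risk bounds for such estimators are usually obtained from empirical process theory. For example, the general theory of \citet{foster} combines an orthogonality condition with local Rademacher complexities or metric entropy. A proof along these lines needs a uniform deviation theorem and a complexity estimate for each function space. For RD-Learning it also needs preliminary control of the intercept, which is unconstrained and makes the loss class unbounded.

This paper proves all four theorems without those steps. First, a single identity gives the population theorems and both branches of the doubly robust error term. Second, a single use of H\"older's inequality controls the sampling error in both function spaces, with no covering numbers, chaining, symmetrization or contraction. Third, the intercept of any candidate function is bounded in terms of that function's own prediction error, so its contribution can be absorbed at the end. Along the way, the logarithmic factor in the original bounds is replaced by its square root, and the minimum of two error terms is replaced by a product.

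The ingredients have precedents. The difference between empirical and true squared risk was treated as a quadratic form by \citet{gr}, and \citet{chatterjee} combined this device with Hoeffding's inequality in a short analysis of the LASSO. Concentration of second-moment operators is standard in kernel regression \citep{smale}. Products of errors are familiar from other CATE estimators \citep{kennedy}. For two-arm RD-Learning, \citet[Lemma 1]{sohn} express the population bias as a product, which is the closest precedent for our identity (\ref{identity}); they do not derive convergence rates. Our contribution is to combine these ideas into a complete elementary proof. We have worked from the statements in the main text of \citet{mq20} and have not seen those authors' proofs, so the comparison above is with the standard methods.

Section \ref{sec:background} fixes the setting. Section \ref{sec:results} states the results, with theorems and assumptions numbered as in \citet{mq20}, and Section \ref{sec:conclusion} gives closing comments. The Appendix contains the proofs.

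\section{Notations and Background}\label{sec:background}

We observe $n$ independent copies $(x_i,a_i,y_i)$ of $(X,A,Y)$. Here $X\in\mX\subseteq\R^p$ is the covariate, $A\in\{1,\dots,k\}$ is the treatment, $k\ge2$, and $Y=Y^*(A)$, where $Y^*(j)$ is the potential outcome in arm $j$. The propensity score is $p_j(x)=\PP(A=j\mid X=x)$. All functions are taken to be measurable.

\begin{assumption}\label{a1}
There is $c\in(0,1)$ such that every arm $j$ satisfies $p_j\ge c$ and $Y^*(j)\perp A\mid X$.
\end{assumption}

Put $\mu_j(x)=\E(Y\mid X=x,A=j)$. The main effect is $m=k^{-1}\sum_j\mu_j$ and the treatment effects are $\delta_j=\mu_j-m$. The model is
\begin{equation}\label{model}
Y=m(X)+\delta_A(X)+\epsilon,\qquad \E(\epsilon\mid X,A)=0,\quad \mathrm{Var}(\epsilon\mid X)<\infty .
\end{equation}
Call $g=(g_1,\dots,g_k):\mX\to\R^k$ a \emph{contrast} if $\sum_jg_j=0$. In particular, $\delta$ is a contrast. The prediction error of a contrast is
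$$\PE(g)=\E\sum_{j=1}^k\big(g_j(X)-\delta_j(X)\big)^2,$$
with the expectation taken over $X$ only.

The angle-based approach \citep{zhang} writes contrasts as $g_j=\langle W_j,f\rangle$ with $f:\mX\to\R^{k-1}$, where $W_1,\dots,W_k$ are the vertices of a regular simplex. These are unit vectors that sum to zero and span $\R^{k-1}$. Hence $f\mapsto g$ is a bijection onto the contrasts, and we identify $f$ with $g$. Let $f^*$ correspond to $\delta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{approx}
\PE(g)\le k\|f-f^*\|_2^2,\qquad\text{where }\|f-f^*\|_2^2=\E\|f(X)-f^*(X)\|^2 .
\end{equation}

Given working models $\hat p_j>0$ and $\hat m$, define the weight, the loss and the risk by
$$w=\frac1{\hat p_A(X)},\qquad \ell(g)=w\big(Y-\hat m(X)-g_A(X)\big)^2,\qquad L(g)=\E\,\ell(g).$$
Let $L_n(g)$ be the sample mean of $\ell(g)$. The RD-Learning estimator $\hat\delta$ is any minimizer of $L_n$ over a function space $\mF$. The bias due to the working models will be measured by
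$$\Delta=\Big(\frac1{\hat p_A(X)}-\frac1{p_A(X)}\Big)\big(m(X)-\hat m(X)\big),\qquad \rho^2=\E\Delta^2 .$$

\section{Guarantees for RD-Learning}\label{sec:results}

\subsection{Double Robustness in the Binary Case}

When $k=2$, label the arms $1$ and $-1$. A contrast then has the form $g_A=Af$ for a real function $f$, and $f^*=(\mu_1-\mu_{-1})/2$.

\begin{theorem}\label{t1}
Assume (\ref{model}) and Assumption \ref{a1}, and let $\hat p_1=1-\hat p_{-1}$ take values in $(0,1)$. If $\hat p_1=p_1$ almost surely or $\hat m=m$ almost surely, then $f^*$ minimizes $\E[w(Y-\hat m(X)-Af(X))^2]$ over all $f:\mX\to\R$.
\end{theorem}

\subsection{Double Robustness in the Multi-arm Case}

\begin{theorem}\label{t2}
Assume (\ref{model}) and Assumption \ref{a1}. If $\hat p_j=p_j$ almost surely for all $j$, or $\hat m=m$ almost surely, then $\delta$ minimizes $L$ over all contrasts. When the minimum is finite, every minimizer equals $\delta$ almost surely.
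\end{theorem}

Finiteness is implicit in the original statement, since otherwise every contrast is a minimizer. Even without it, the proof shows that $\delta(x)$ is the unique minimizer of the conditional risk at almost every $x$.

\subsection{Theoretical Analysis of the Prediction Error}

We now allow both working models to be wrong.

\begin{assumption}\label{a2}
The estimated probabilities $\hat p_j:\mX\to(0,1]$ satisfy $\|1/\hat p_j-1/p_j\|_\infty\le r_p$.
\end{assumption}

\begin{assumption}\label{a3}
The estimated main effect satisfies $\|\hat m-m\|_\infty\le r_m$ and $|Y-\hat m(X)|\le C_m$, where $C_m>0$.
\end{assumption}

The bounds of \citet{mq20} are stated given $\hat p_j$ and $\hat m$, with $r_p$ a constant. Accordingly, we treat $\hat p_j$ and $\hat m$ as fixed functions. By conditioning, this covers estimators fitted on independent data. The constants in $\mO(\cdot)$ depend only on $k$, $c$, an upper bound for $r_p$, and the kernel bound $B$ below. Everything else may vary with $n$. The approximation error is $d_n=\inf_{f\in\mF}\|f-f^*\|_2^2$.

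\subsubsection{Linear Function Space}

Let $\mF(p,s)$ consist of all $f$ with components $f_l(x)=\beta_{0l}+x^T\beta_l$ such that $\sum_{l=1}^{k-1}\|\beta_l\|_1\le s$. The intercepts $\beta_{0l}$ are unrestricted.

\begin{assumption}\label{a4}
The covariates lie in $[-1,1]^p$.
\end{assumption}

\begin{theorem}\label{t3}
Take $\mF=\mF(p_n,s_n)$ in dimension $p_n\ge2$, and suppose $\tau_n=(n^{-1}\log p_n)^{1/2}\to0$. If Assumptions \ref{a1}--\ref{a4} hold, then almost surely
$$\PE(\hat\delta)=\mO\Big((C_m+s_n)^2\,\tau_n\sqrt{\log\tau_n^{-1}}+\rho^2+d_n\Big).$$
In particular, with $r_1=(C_m+s_n)^2r_p$ and $r_2=(1+r_p)r_m^2$, almost surely
$$\PE(\hat\delta)=\mO\Big(\max\big\{(C_m+s_n)^2\tau_n\log\tau_n^{-1},\ \min\{r_1,r_2\},\ d_n\big\}\Big).$$
\end{theorem}

\begin{remark}
The second display is the original bound. The first is sharper when both working models improve with $n$, because $\rho\le r_pr_m$. For example, if $r_p=r_m=n^{-1/8}$ and $C_m$, $s_n$ are fixed, then $\rho^2\le n^{-1/2}$, whereas $\min\{r_1,r_2\}$ has order $n^{-1/4}$.
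\end{remark}

\begin{remark}
The original bound itself requires our two conventions on the working models. Take two equally likely arms $\pm1$, independent of $X$ uniform on $[-1,1]^2$, with $m=0$, $\delta=0$, $s_n=0$ and $C_m=1$. The fitted $f$ is then a weighted mean of the $a_i(y_i-\hat m(x_i))$, and the bound tends to zero if $r_pr_m=0$.

If $\hat m$ could depend freely on the sample, then $Y=0$, $\hat p_j=p_j$ and $\hat m(x_i)=-a_i$ would give $f=1$. If $r_p$ could be unbounded, take $\hat m=0$, let $Y$ be an independent random sign, and let $\hat p_1=1-\hat p_{-1}$ equal $n^{-2}$ on a set of probability $2/n$ and $1/2$ elsewhere. With probability tending to $e^{-1}$, one weight is $n^2$ and the rest are at most $2$, so that $|f|\ge(n-2)/(n+2)$.
\end{remark}

\subsubsection{Reproducing Kernel Hilbert Space}

Let $\mH_K$ be the RKHS of a kernel $K$. Let $\mF(s)$ consist of all $f$ with components $f_l=\beta_{0l}+h_l$ such that $\sum_{l=1}^{k-1}\|h_l\|_{\mH_K}^2\le s^2$. The intercepts are again unrestricted.

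\begin{assumption}\label{a5}
$B=\sup_xK(x,x)$ is finite, and $\mH_K$ is separable.
\end{assumption}

\begin{theorem}\label{t4}
Take $\mF=\mF(s_n)$. If Assumptions \ref{a1}--\ref{a3} and \ref{a5} hold, then almost surely
$$\PE(\hat\delta)=\mO\Big((C_m+\sqrt B\,s_n)^2\sqrt{n^{-1}\log n}+\rho^2+d_n\Big).$$
In particular, with $r_1=(C_m+Bs_n)^2r_p$ and $r_2=(1+r_p)r_m^2$, almost surely
$$\PE(\hat\delta)=\mO\Big(\max\big\{(C_m+Bs_n)^2n^{-1/2}\log n,\ \min\{r_1,r_2\},\ d_n\big\}\Big).$$
\end{theorem}

Again the second display is the original bound. Both theorems come from one finite-sample inequality.

\begin{proposition}\label{prop}
Let Assumptions \ref{a1}--\ref{a3} hold and put $M=1/c+r_p$. Set
$$(S,N)=\begin{cases}
\big(s,\ k(p+2)^2\big)&\text{if $\mF=\mF(p,s)$ and Assumption \ref{a4} holds},\\
\big(\sqrt B\,s,\ k\big)&\text{if $\mF=\mF(s)$ and Assumption \ref{a5} holds}.
\end{cases}$$
Let $\alpha\in(0,1)$ and suppose $\eta=6M\sqrt{2n^{-1}\log(2N/\alpha)}$ is at most $c/8$. With probability at least $1-\alpha$, every minimizer $\hat\delta$ satisfies
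$$\PE(\hat\delta)\le\frac8c\Big\{18k\eta\,(C_m+S)^2+2\rho^2+M\inf_{g\in\mF}\PE(g)\Big\}.$$
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The guarantees for RD-Learning rest on two facts: inverse propensity weighting averages every contrast to zero, and the loss is a quadratic form in the coefficients. The linear and kernel cases differ only in the norm used to measure a second-moment matrix.

We have not treated the separate results of \citet{mq20} on main effect estimation and inference with a known propensity score. Since our argument uses the squared loss in both steps, other losses for binary or survival outcomes would need a different analysis.

\appendix
\section{Appendix: Proofs}

For a contrast $g$ we write $u=g-\delta$, and we often omit the argument $X$. Since $\E u_A^2=\E\sum_jp_ju_j^2$,
\begin{equation}\label{overlap}
c\,\PE(g)\le\E u_A^2\le\PE(g).
\end{equation}

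\subsection{Proof of Theorems \ref{t1} and \ref{t2}}

By (\ref{model}), $Y-\hat m-g_A=(\epsilon+m-\hat m)-u_A$. Therefore
$$\ell(g)=\ell(\delta)+wu_A^2-2w(\epsilon+m-\hat m)u_A .$$
Each term has a finite conditional mean given $X$. The part containing $\epsilon$ has conditional mean zero. Also $\E(u_A/p_A\mid X)=\sum_ju_j=0$, so in the rest of the cross term we may replace $w$ by $w-1/p_A$. This gives
\begin{equation}\label{identity}
\E\big[\ell(g)\mid X\big]=\E\big[\ell(\delta)\mid X\big]+\E\big[wu_A^2-2\Delta u_A\mid X\big].
\end{equation}
If either working model is correct, then $\Delta=0$ almost surely, and so $L(g)=L(\delta)+\E(wu_A^2)$ in $[0,\infty]$. Thus $\delta$ is a minimizer. If $L(g)=L(\delta)<\infty$, then $u_A=0$ almost surely, and $\PE(g)=0$ by (\ref{overlap}). This proves Theorem \ref{t2}. Theorem \ref{t1} is the case $k=2$. \qed

\subsection{Hoeffding's Inequality}

The following inequality is due to \citet{hoeffding} on the real line. For the vector form and the use of $\cosh$, see \citet{pinelis}. We include a proof for completeness.

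\begin{lemma}\label{lem}
Let $\xi_1,\dots,\xi_n$ be independent mean-zero vectors in a separable real Hilbert space, with $\|\xi_i\|\le\kappa$. Then $\PP(\|n^{-1}\sum_i\xi_i\|\ge\eta)\le2\exp\{-n\eta^2/(2\kappa^2)\}$ for all $\eta>0$.
\end{lemma}

\begin{proof}
For $\lambda>0$, the function $t\mapsto\cosh(\lambda\sqrt t)$ is increasing and convex on $[0,\infty)$, since its power series has nonnegative coefficients. For a fixed vector $z$, we have $\|z+\xi_i\|^2\le\|z\|^2+2\langle z,\xi_i\rangle+\kappa^2$. The right side lies between $(\|z\|-\kappa)^2$ and $(\|z\|+\kappa)^2$, and its mean is their midpoint. Bounding the convex function by its chord gives
$$\E\cosh(\lambda\|z+\xi_i\|)\le\tfrac12\big\{\cosh(\lambda\|z\|-\lambda\kappa)+\cosh(\lambda\|z\|+\lambda\kappa)\big\}=\cosh(\lambda\|z\|)\cosh(\lambda\kappa).$$
By independence and induction, $\E\cosh(\lambda\|\sum_i\xi_i\|)\le\cosh^n(\lambda\kappa)\le e^{n\lambda^2\kappa^2/2}$. Markov's inequality bounds the probability by $2e^{n\lambda^2\kappa^2/2-n\lambda\eta}$. Take $\lambda=\eta/\kappa^2$.
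\end{proof}

\subsection{Proof of Proposition \ref{prop}}

Conditioning $|Y-\hat m|\le C_m$ on $X$ and $A=j$ gives $|\mu_j-\hat m|\le C_m$ for every $j$. Averaging over $j$, and using Assumption \ref{a2} for $w$, we have almost surely
\begin{equation}\label{bounds}
|m-\hat m|\le C_m,\qquad|\delta_j|\le2C_m,\qquad1\le w\le M .
\end{equation}

\noindent\textbf{Step 1: the population risk.}
Since $w\ge1$, we have $2|\Delta u_A|\le\frac12wu_A^2+2\Delta^2$. Insert this in (\ref{identity}), take expectations and use (\ref{overlap}). For every $g\in\mF$,
\begin{equation}\label{pop}
\frac c2\,\PE(g)-2\rho^2\ \le\ L(g)-L(\delta)\ \le\ \frac{3M}2\,\PE(g)+2\rho^2 .
\end{equation}

\noindent\textbf{Step 2: the loss as a quadratic form.}
There are conjugate exponents $q,q'$ and a feature map $\phi$ such that every $g\in\mF$ has the form
$$g_j(x)=b_j+\theta_j^T\phi(x),\qquad b_j\in\R,\quad\|\phi(x)\|_q\le1,\quad\|\theta_j\|_{q'}\le S .$$
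In the linear case take $(q,q')=(\infty,1)$, $\phi(x)=x$ and $\theta_j=\sum_lW_{jl}\beta_l$, and use $|W_{jl}|\le1$.

In the kernel case take $q=q'=2$ and an orthonormal basis $(e_\nu)$ of $\mH_K$. Parseval's identity for $K(x,\cdot)$ gives $\sum_\nu e_\nu(x)^2=K(x,x)\le B$. Put $\phi=(e_\nu)_\nu/\sqrt B$, or $\phi=0$ if $B=0$. The function $\sum_lW_{jl}h_l$ has norm at most $s$ by the Cauchy--Schwarz inequality, and we let $\theta_j$ be $\sqrt B$ times its coordinate vector.

In both cases define the column vectors $V$, $t_j$ and the matrices $Q_j$ by
$$V=\Big(\frac{Y-\hat m(X)}{C_m},\ 1,\ \phi(X)\Big),\qquad t_j=(C_m,\,-b_j,\,-\theta_j),\qquad Q_j=w\,\mathbf 1[A=j]\,VV^T .$$
Then $\ell(g)=\sum_jt_j^TQ_jt_j$. Let $G_j$ be the sample mean of $Q_j$ minus $\E Q_j$. It does not depend on $g$. With matrix norms taken entrywise, H\"older's inequality gives
\begin{equation}\label{holder}
|L_n(g)-L(g)|=\Big|\sum_jt_j^TG_jt_j\Big|\le\max_j\|G_j\|_q\,\sum_j\|t_j\|_{q'}^2 .
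\end{equation}

\noindent\textbf{Step 3: the two factors in (\ref{holder}).}
We have $\|Q_j\|_q\le M\|V\|_q^2\le3M$, so $\|Q_j-\E Q_j\|_q\le6M$. Apply Lemma \ref{lem} with $\kappa=6M$ to each entry of each $G_j$ if $q=\infty$, and to each whole matrix $G_j$ if $q=2$. There are $N$ applications, each failing with probability at most $\alpha/N$. Hence $\max_j\|G_j\|_q\le\eta$ with probability at least $1-\alpha$. We work on this event.

For the second factor, write $b_j=u_j(x)+\delta_j(x)-\theta_j^T\phi(x)$. By (\ref{bounds}), for almost every $x$,
$$\|t_j\|_{q'}\le C_m+|b_j|+S\le3(C_m+S)+|u_j(x)| .$$
Square this, average over $x$ and sum over $j$. Then (\ref{holder}) gives, for all $g\in\mF$ simultaneously,
\begin{equation}\label{dev}
|L_n(g)-L(g)|\le\eta\big\{18k(C_m+S)^2+2\,\PE(g)\big\}.
\end{equation}

\noindent\textbf{Step 4: comparison.}
For any $g\in\mF$, apply (\ref{pop}) and (\ref{dev}) to both $\hat\delta$ and $g$. Since $L_n(\hat\delta)\le L_n(g)$,
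\begin{align*}
\frac c2\,\PE(\hat\delta)-\frac{3M}2\,\PE(g)-4\rho^2&\le L(\hat\delta)-L(g)\\
&\le36k\eta\,(C_m+S)^2+2\eta\,\PE(\hat\delta)+2\eta\,\PE(g).
\end{align*}
All terms are finite, because $\delta$ and each member of $\mF$ are bounded. As $2\eta\le c/4\le M/2$, rearranging gives
$$\frac c4\,\PE(\hat\delta)\le36k\eta\,(C_m+S)^2+4\rho^2+2M\,\PE(g).$$
Take the infimum over $g$. \qed

\subsection{Proof of Theorems \ref{t3} and \ref{t4}}

Use Proposition \ref{prop} with $\alpha=n^{-2}$. In the kernel case, $\eta^2=\mO(n^{-1}\log n)$. In the linear case, $n=\tau_n^{-2}\log p_n$ gives $\log n\le\log p_n+2\log\tau_n^{-1}$. Since $p_n\ge2$ and $\tau_n\to0$,
$$\eta^2=\mO\Big(\frac{\log p_n+\log\tau_n^{-1}}n\Big)=\mO\big(\tau_n^2\log\tau_n^{-1}\big).$$
In both cases $\eta\to0$, so $\eta\le c/8$ for large $n$. By the Borel--Cantelli lemma, almost surely the inequality of Proposition \ref{prop} holds for all large $n$. By (\ref{approx}), $\inf_{g\in\mF}\PE(g)\le kd_n$. This proves the first display of each theorem.

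For the second displays, Assumptions \ref{a2} and \ref{a3} together with (\ref{bounds}) give
$$\rho^2\le r_p^2\min\{C_m^2,\,r_m^2\}\le r_p\min\{r_1,r_2\}.$$
Finally, the logarithms eventually exceed their square roots, and $C_m+\sqrt B\,s_n=\mO(C_m+Bs_n)$ because $B$ is fixed. \qed

\begin{thebibliography}{99}

\bibitem[Chatterjee(2013)]{chatterjee}
Chatterjee, S. (2013), ``Assumptionless consistency of the Lasso,'' arXiv:1303.5817.

\bibitem[Chen et~al.(2017)]{chen}
Chen, S., Tian, L., Cai, T., and Yu, M. (2017), ``A general statistical framework for subgroup identification and comparative treatment scoring,'' \textit{Biometrics}, 73, 1199--1209.

\bibitem[Foster and Syrgkanis(2019)]{foster}
Foster, D.~J. and Syrgkanis, V. (2019), ``Orthogonal statistical learning,'' arXiv:1901.09036.

\bibitem[Greenshtein and Ritov(2004)]{gr}
Greenshtein, E. and Ritov, Y. (2004), ``Persistence in high-dimensional linear predictor selection and the virtue of overparametrization,'' \textit{Bernoulli}, 10, 971--988.

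\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963), ``Probability inequalities for sums of bounded random variables,'' \textit{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Kennedy(2023)]{kennedy}
Kennedy, E.~H. (2023), ``Towards optimal doubly robust estimation of heterogeneous causal effects,'' \textit{Electronic Journal of Statistics}, 17, 3008--3049.

\bibitem[Meng and Qiao(2020)]{mq20}
Meng, H. and Qiao, X. (2020), ``Doubly robust direct learning for estimating conditional average treatment effect,'' arXiv:2004.10108.

\bibitem[Meng and Qiao(2022)]{mq22}
Meng, H. and Qiao, X. (2022), ``Augmented direct learning for conditional average treatment effect estimation with double robustness,'' \textit{Electronic Journal of Statistics}, 16, 3523--3560.

\bibitem[Pinelis(1994)]{pinelis}
Pinelis, I. (1994), ``Optimum bounds for the distributions of martingales in Banach spaces,'' \textit{The Annals of Probability}, 22, 1679--1706.

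\bibitem[Qi and Liu(2018)]{qi}
Qi, Z. and Liu, Y. (2018), ``D-learning to estimate optimal individual treatment rules,'' \textit{Electronic Journal of Statistics}, 12, 3601--3638.

\bibitem[Qian and Murphy(2011)]{qian}
Qian, M. and Murphy, S.~A. (2011), ``Performance guarantees for individualized treatment rules,'' \textit{The Annals of Statistics}, 39, 1180--1210.

\bibitem[Smale and Zhou(2007)]{smale}
Smale, S. and Zhou, D.-X. (2007), ``Learning theory estimates via integral operators and their approximations,'' \textit{Constructive Approximation}, 26, 153--172.

\bibitem[Sohn and Chen(2026)]{sohn}
Sohn, K. and Chen, G. (2026), ``When do balancing weights help CATE estimation?'' arXiv:2612.08393.

\bibitem[Tian et~al.(2014)]{tian}
Tian, L., Alizadeh, A.~A., Gentles, A.~J., and Tibshirani, R. (2014), ``A simple method for estimating interactions between a treatment and a large number of covariates,'' \textit{Journal of the American Statistical Association}, 109, 1517--1532.

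\bibitem[Zhang and Liu(2014)]{zhang}
Zhang, C. and Liu, Y. (2014), ``Multicategory angle-based large-margin classification,'' \textit{Biometrika}, 101, 625--640.

\end{thebibliography}

\end{document}
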